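# The Largest Gramian Rank Recoverable by Trace Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skau and Szanto decompose a polynomial of degree $2d$ in $n$ variables by minimizing the trace of a moment matrix $M_{d+1}$, assuming that the rank is at most the size of $M_d$. We drop this assumption and ask for the largest rank at which their program succeeds on an open set of decompositions. In two variables we determine it exactly for all $d\ge30$. For fixed $d\ge2$ it has order $n^{d+1}$, whereas $M_d$ has size of order $n^d$. For quartics it is asymptotically at least $3/8$ of the generic rank. For large $d$ and $n\to\infty$ it falls short of the size of $M_{d+1}$ by a fraction $2^{-d}d^{O(1)}$.

## 1. Introduction

### 1.1. Background

Let $R_e$ denote the real polynomials of degree at most $e$ in $x_1,\dots,x_n$, and let $H_e$ denote the forms of degree $e$. A *Gramian decomposition* of $p\in R_{2d}$ is an expression
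$$p=\sum_{i=1}^r\lambda_i(1+z_i\cdot x)^{2d},\qquad \lambda_i>0,$$
where $X=\{z_1,\dots,z_r\}\subset\mathbb R^n$. The least possible $r$ is the *Gramian rank*. The decomposition has moments $m_\alpha=\sum_i\lambda_iz_i^\alpha$ and moment matrices $M_e=[m_{\alpha+\beta}]_{|\alpha|,|\beta|\le e}$.

The coefficients of $p$ give the catalecticant $M_d$. Skau and Szanto [1] try to find $M_{d+1}$ by solving
$$(\mathcal P)\qquad\text{minimize the trace over all positive semidefinite moment matrices of order } d+1 \text{ extending } M_d .$$
The size of the matrix and the number of unknown moments are
$$N=\binom{n+d+1}{n},\qquad U=\binom{n+2d+1}{2d+2}+\binom{n+2d}{2d+1}.$$
The program was designed to find flat extensions, so it is analyzed in [1] for $r\le\binom{n+d}{d}$. Nothing in $(\mathcal P)$ refers to flatness, however. This leads us to ask how long a decomposition it can recover.

**Definition 1.1.** A set $X$ is *recovered* if, for all positive weights, $M_{d+1}$ is the only optimum of $(\mathcal P)$. We write $\rho(n,d)$ for the largest $r$ such that every configuration in some nonempty Euclidean open subset of $(\mathbb R^n)^r$ is recovered.

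Almost all decompositions in such an open set have minimal length (Theorem 6.1). We prove the following.

- In two variables, for every $d\ge30$,
$$\rho(2,d)=\binom{d+3}{2}-\left\lceil\frac{\sqrt{32d+41}-1}{2}\right\rceil .$$
- For every fixed $d\ge2$ we have $\rho(n,d)=\Theta(n^{d+1})$. For quartics, whose generic rank is asymptotic to $n^3/24$ [2], we have $\rho(n,2)\ge(1/64-o(1))n^3$.
- For every fixed $d\ge4$, as $n\to\infty$,
$$2^{-d}-o(1)\le1-\frac{\rho(n,d)}N\le8d^{9/4}2^{-d}+o(1).$$

### 1.2. Related Work

The closest work is [1], which builds on flat extensions [3,4]. It gives a sum of squares certificate for $(\mathcal P)$ and a sufficient condition in terms of subresultants. Our Theorem 3.2(1) and Proposition 4.1 adapt these two ideas. Section 6 of [1] predicts failure from a count of constraints, without proof. Theorem 6.1 proves an obstruction of this kind, and Section 5 shows that it is the only obstruction in two variables when $d\ge30$.

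Usevich and Comon [5] prove exactness of nuclear norm completion of quasi-Hankel matrices for points near the origin, at ranks bounded by a catalecticant size. They use a spanning condition for uniqueness and shrink the points toward the origin, and we use both devices. Tang and Shah [6] analyze a moment relaxation under incoherence.

For generic tensors of order $2d$, the guarantees of Johnston, Lovitz and Vijayaraghavan [7] and of Kang and Yang [8] reach ranks of order $n^d$. Shi, Lindberg and Kileel [9] conjecture this order for moment matrix extension of quartics. For random quartics, Jha, Mazzali and Xu [10] reach rank $n^2\ell$, up to logarithms, in time $n^{\tilde O(\ell)}$. Wein [11] gives evidence that polynomial time cannot improve the exponent $d$ for random components.

We reach the exponent $d+1$ with one program of polynomial size, but on an open set of decompositions. This is a different guarantee from the generic and random ones, and Section 7 shows that it cannot be made generic.

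Two classical constructions enter the proofs. The first lifts monomial ideals to sets of points [12]; grids are also used for moment problems in [13]. The second proves maximal rank by attaching lines to a rational curve [14]. Our Lemma 5.1 is an analogue, for a double line, of the quadratic independence of general binary forms (see [15]).

## 2. Preliminaries

Throughout, $D=d+1$ and
$$\theta=\sum_{|\alpha|=D}x^{2\alpha}.$$
Let $\pi:R_{2D}\to H_{2D}\oplus H_{2D-1}$ be the projection with kernel $R_{2d}$. Its target has dimension $U$. A product of two spaces of polynomials means the span of the products of their elements.

We identify $M_{d+1}$ with the functional $L(q)=\sum_i\lambda_iq(z_i)$ on $R_{2D}$. The feasible points of $(\mathcal P)$ are the functionals $L+\mu$ such that
$$\mu(R_{2d})=0,\qquad (L+\mu)(F^2)\ge0\quad\text{for all }F\in R_D .$$
Passing from $L$ to $L+\mu$ changes the trace by $\mu(\theta)$.

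Suppose $L+\mu$ is feasible and $L'$ comes from positive weights on a superset of $X$. Then $L'+t\mu=(L'-tL)+t(L+\mu)$ is feasible for the new data when $t>0$ is small. Hence optimality and unique optimality do not depend on the weights, and both pass to subsets. In particular, every $r\le\rho(n,d)$ has an open set of recovered configurations.

A finite set $X$ is *independent in degree $e$* if evaluation $R_e\to\mathbb R^X$ is onto. The *head* of an element of $R_e$ is the pair $(f,\phi)\in H_e\oplus H_{e-1}$ of its two highest homogeneous parts. For a subspace $W\subset H_D$, let $\Sigma(W)\subset H_{2D}$ be the cone of sums of squares of elements of $W$. Interiors of these cones are taken in $H_{2D}$.

## 3. Stable Certificates of Optimality

We add a spanning condition to the certificate of [1], so that it survives perturbation of the points.

**Definition 3.1.** A tuple $F_1,\dots,F_s\in R_D$ is a *stable certificate* if

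- **(S)** the elements $\pi(F_iF_j)$ span $H_{2D}\oplus H_{2D-1}$;
- **(T)** $\pi\left(\sum_iF_i^2\right)=\theta$.

Both conditions depend only on the heads of the $F_i$.

**Theorem 3.2.**

1. *If a stable certificate vanishes on $X$, then $X$ is recovered.*
2. *Let $X_1,X_2,\dots$ be sets of $r$ points, each independent in degree $D$. Suppose that tuples vanishing on these sets have heads converging to those of a stable certificate. Then $\rho(n,d)\ge r$.*

*Proof.* (1) If $L+\mu$ is feasible, then
$$\mu(\theta)=\sum_i\mu(F_i^2)=\sum_i(L+\mu)(F_i^2)\ge0 .$$
In the case of equality, positive semidefiniteness gives $\mu(F_iF_j)=(L+\mu)(F_iF_j)=0$ for all $i,j$. By (S), $\mu=0$.

(2) Call a tuple *good* if the map $G\mapsto\pi(\sum G_{ij}F_iF_j)$ on symmetric matrices is onto and takes the value $\theta$ at some $G\succ0$. Solutions of a surjective linear system can be chosen continuously, so goodness is an open condition on heads. If $F$ is good, then $G^{1/2}F$ is a stable certificate.

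Thus a good tuple vanishes on some $X_\nu$. By independence, the kernel of evaluation varies continuously near $X_\nu$. So a good tuple vanishes on every nearby configuration, and (1) applies. ∎

## 4. Sufficient Conditions in Many Variables

For a finite set $X$, let $J_e\subset H_e$ consist of the degree $e$ parts of the elements of $R_e$ that vanish on $X$. These spaces form a graded ideal.

**Proposition 4.1.** *Let $X$ be independent in degree $D$. If $J_dJ_D=H_{2d+1}$ and $\theta\in\operatorname{int}\Sigma(J_D)$, then $\rho(n,d)\ge|X|$.*

*Proof.* Subtracting from $\theta$ a small multiple of the sum of squares of a basis shows that $\theta=\sum g_i^2$ with the $g_i$ spanning $J_D$. Also $J_DJ_D=H_{2D}$, since $\Sigma(J_D)$ has interior. The $g_i$ together with a basis of $J_d$ therefore form a stable certificate.

If $F\in R_e$ vanishes on $X$, then $\varepsilon^eF(x/\varepsilon)$ vanishes on $\varepsilon X$ and tends to the degree $e$ part of $F$ as $\varepsilon\to0$. Now apply Theorem 3.2(2). ∎

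When $J_D=H_D$, the hypothesis is the subresultant condition of [1]. We will make $J_D$ much smaller, using the next lemma for positivity.

**Lemma 4.2.** *Let $W\subset H_D$ be spanned by monomials, including all those that are not squarefree. Then $\theta$ has a positive definite Gram matrix on $W$. In particular, if $WW=H_{2D}$, then $\theta\in\operatorname{int}\Sigma(W)$.*

*Proof.* Let $B$ be the span of the non-squarefree monomials of degree $D$. Put $\theta_e=\sum_{|\alpha|=e}x^{2\alpha}$ and $s_j=\sum_ix_i^{2j}$. Using Newton's identity $e\theta_e=\sum_{j=1}^es_j\theta_{e-j}$ twice gives
$$D\theta=\frac1{d}\sum_{|\gamma|=D-2}(s_1x^\gamma)^2+\frac1d\sum_{j=2}^{d}s_js_1\theta_{d-j}+\sum_{j=2}^Ds_j\theta_{D-j}.$$
Each $s_1x^\gamma$ lies in $B$. The other two sums are nonnegative combinations of squares of monomials of $B$, and every such square occurs in $s_2\theta_{D-2}$. So $\theta$ has a positive definite Gram matrix on $B$.

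The square of a squarefree monomial $x_ix_jx^\gamma$ is $(x_i^2x^\gamma)(x_j^2x^\gamma)\in BB$. After subtracting small multiples of the squares of the squarefree monomials of $W$, we therefore still have a positive definite Gram matrix on $B$. Adding them back gives one on $W$. The last assertion holds because a surjective linear map is open. ∎

**Corollary 4.3.** *Let $I$ be a monomial ideal containing all $x_i^2$ and all monomials of degree $d+2$. If $I_dI_D=H_{2d+1}$, then $\rho(n,d)$ is at least the number of monomials outside $I$.*

*Proof.* Let $X\subset\{0,1\}^n$ be the set of exponents of these monomials. The matrix $[z^\alpha]_{z,\alpha\in X}$ is unitriangular when ordered by degree, so $X$ is independent in degree $D$. The polynomials $x_i^2-x_i$ and the squarefree monomials of $I$ vanish on $X$, so $I_e\subset J_e$. Finally $I_DI_D\supset H_1I_dI_D=H_{2D}$. Lemma 4.2 and Proposition 4.1 now apply. ∎

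**Theorem 4.4.**

1. *If $d\ge3$, then $\rho(n,d)\ge(n/D)^D$.*
2. *If $d\ge4$ is fixed, then $\rho(n,d)\ge(1-8d^{9/4}2^{-d}-o(1))N$ as $n\to\infty$.*

*Proof.* Divide the variables into $m$ blocks whose sizes differ by at most one. A *pair* is a product of two variables, possibly equal, from the same block.

(1) Take $m=D$ and let $I$ be generated by the pairs. It contains all monomials of degree $d+2$. Since $2d-1>D$, every monomial of degree $2d+1$ is divisible by a product of two pairs, and so lies in $I_dI_D$. At least $(\lfloor n/D\rfloor+1)^D$ monomials lie outside $I$.

(2) Take $m=2^d$ and $\sigma=2d\binom{2d}{d}^{-1/2}\le1$. Form a family $\mathcal B$ by including each set of $d$ blocks independently with probability $\sigma$.

A set of $2d$ blocks has $\frac12\binom{2d}d$ partitions into halves, and no two partitions share a half. The probability that none has both halves in $\mathcal B$ is thus at most $e^{-2d^2}$. There are at most $2^{2d^2}$ such sets, and $(2/e)^{2d^2}<1/2$. Together with Markov's inequality, this gives a family with $|\mathcal B|\le2\sigma\binom md$ such that every set of $2d$ blocks is the union of two members. Every set of $2d-1$ blocks then contains a member.

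Let $I$ be generated by the pairs, the monomials of degree $d+2$, and the products of $d$ variables whose blocks form a member of $\mathcal B$. Consider a monomial of degree $2d+1$.

- If it is divisible by a product of two pairs, it lies in $I_dI_D$.
- If it is a pair times $2d-1$ variables from distinct blocks, a member of $\mathcal B$ gives a factor in $I_d$, and the cofactor contains the pair.
- If it contains no pair, two disjoint members of $\mathcal B$ give the two factors.

So Corollary 4.3 applies.

As $n\to\infty$, the proportion of degree $D$ monomials lying in $I$ tends to the probability that $D$ independent uniform blocks contain a repetition or a member of $\mathcal B$. Since $\binom{2d}d\ge4^d/(2\sqrt d)$, this probability is at most
$$\binom D2 2^{-d}+2\sigma D\le8d^{9/4}2^{-d}.$$
As $\dim H_D\sim N$, the claim follows. ∎

The pigeonhole argument in (1) fails for $d=2$. In that case we use the points of a Latin cube.

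**Theorem 4.5.** *If $m$ is prime and $4m\le n$, then $\rho(n,2)\ge m^3$.*

*Proof.* Name $4m$ of the variables $x_a,y_a,z_a,w_a$, with $a\in\mathbb Z/m$, and call the others *spare*. Fix $\eta\ne0$. For each solution of $a+b+c+e=0$, take the point with $x_a=y_b=z_c=1$, $w_e=\eta$, and all other coordinates zero. The resulting set $X_\eta$ has $m^3$ points. It is independent in degree 3, because the monomials $x_ay_bz_c$ are its indicator functions.

We first prove $J_2J_3=H_5$. Rescaling the $w_e$, we may assume $\eta=1$ for this purpose. The ideal $J$ contains the spare variables, all products of two variables with the same letter, and the sums $\sum_ax_a$ and $\sum_cz_c$. If $a+b+c+e=0$, the four cubic divisors of $x_ay_bz_cw_e$ agree on $X_1$, and so are congruent modulo $J_3$.

Let $\mu$ be a functional on $H_5$ that kills $J_2J_3$. The congruence $x_ay_bz_cw_{e'}\equiv x_ay_bw_ew_{e'}$ shows that $H_1J_3=H_4$. Hence $\mu$ kills all multiples of spare variables.

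Every other quintic monomial repeats a letter, which by symmetry we take to be $x$. Modulo $J_3$, every cubic monomial is zero or congruent to some $x_{a''}y_bz_c$. It therefore suffices to show that
$$A(a,a',a'';b,c):=\mu(x_ax_{a'}x_{a''}y_bz_c)=0 .$$
Put $e=-a''-b-c$. We have $x_{a''}y_bz_c\equiv x_{a''}y_bw_e$ and $x_ay_bw_e\equiv x_ay_bz_{c+a''-a}$. Multiplying these by $x_ax_{a'}$ and $x_{a'}x_{a''}$ respectively gives
$$A(a,a',a'';b,c)=A(a,a',a'';b,c+a''-a).$$
Now $A$ is symmetric in $a,a',a''$, and $m$ is prime. If these three indices are not all equal, $A$ is therefore independent of $c$. Its sum over $c$ is zero, so it vanishes. The sum over $a''$ is also zero, which disposes of the case $a=a'=a''$. Thus $\mu=0$.

For positivity, let $W$ be spanned by all cubic monomials except the $x_ay_bz_c$. Regard the $w_e$ and the spare variables as a fourth block. A sextic monomial that avoids this block is divisible by a product of two pairs. Any other sextic monomial is a variable of this block times a quintic containing a pair. In both cases it lies in $WW$. So $WW=H_6$, and Lemma 4.2 applies.

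Each monomial of $W$ is a limit, as $\eta\to0$, of elements of $J_3$. Either it lies in $J_3$ already, or we use a binomial such as $x_ay_bw_e-\eta x_ay_bz_c$. Surjectivity of the Gram map, together with a positive definite preimage of $\theta$, persists under perturbation. Hence $\theta\in\operatorname{int}\Sigma(J_3)$ for small $\eta$, and Proposition 4.1 finishes the proof. ∎

## 5. Sufficient Conditions in Two Variables

In this section $n=2$, so $U=4D+1$. When convenient, we write binary forms as polynomials in $t=x_1/x_2$. We first show that (S) can be satisfied with as few polynomials as counting allows. We then construct real points for which the vanishing polynomials have prescribed heads.

**Lemma 5.1.** *If $k\ge5$ and $\binom{k+1}2\ge4D+1$, then some $k$-tuple of heads satisfies (S).*

*Proof.* Let $E$ be the space of linear forms in $k$ indeterminates. Encode a $k$-tuple of heads of degree $e$ as $F=f+\tau\phi$, where $\tau^2=0$ and $f,\phi\in E[t]$ have degrees at most $e$ and $e-1$. Then $F^2$ has $4e+1$ coefficients, spanning a space $Q(F)$ of quadratic forms. For $e=D$, condition (S) says that these coefficients are independent.

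Call a space $Q$ with finitely many *marks* $(o,o')\in E^2$, $o\neq0$, *attainable in degree $e$* if there is a sequence $F_\nu$ of degree $e$ such that

- $\dim Q(F_\nu)=4e+1$ and $Q(F_\nu)\to Q$ in the Grassmannian;
- each $o+\tau o'$ is a limit of real multiples of values $F_\nu(t_\nu)$.

A limit of attainable spaces with the same marks is attainable.

*An extension rule.* Let $(o,o')$ be a mark and let $c,c'\in E$. Suppose that
$$c^2,\quad cc',\quad co,\quad c'o+co'$$
are independent modulo $Q$. Then adjoining them to $Q$ gives a space attainable in degree $e+1$, with the old marks and the new mark $(c,c')$.

To see this, expand the square of $(t-t_\nu)F_\nu+\delta(c+\tau c')$ in powers of $t-t_\nu$. The first two coefficients are $\delta^2(c+\tau c')^2$ and $2\delta(c+\tau c')F_\nu(t_\nu)$. The others tend to those of $F_\nu^2$ as $\delta\to0$. The value of the new tuple at $t_\nu$ gives the new mark. Values at other parameters, which may be chosen near $t_\nu$, give the old marks. Letting $\delta\to0$ and then $\nu\to\infty$ proves the rule.

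*The first steps.* Single out three indeterminates $\alpha,\beta,\gamma$, and call the other $k-3$ *vertices*. Start with $F=\alpha+t\beta+\tau\gamma$ and the mark $(\alpha,\gamma)$. For each vertex $a$, apply the rule at this mark with $(c,c')=(a,\beta)$. This adjoins $a^2,a\beta,a\alpha,a\gamma$.

Now $Q$ is spanned by all quadratic monomials except $\gamma^2$ and the *edges* $ab$ between distinct vertices. Every vertex $o$ has a mark $(o,\beta)$, and $\beta E\subset Q$. Apply the rule at $(o,\beta)$ with $c=a+\delta b$, and let $\delta\to0$. We obtain three moves, each available whenever its four edges are missing from $Q$:

| Move | $c'$ | Requirement | Edges adjoined |
|---|---|---|---|
| A | $u$ | none | $ab,\ au,\ ao,\ ou$ |
| B | $u+\delta v$ | $ou\in Q$ | $ab,\ au,\ ao,\ ov$ |
| C | $u$ | $ao\in Q$ | $ab,\ au,\ ob,\ ou$ |

Here different letters denote different vertices. Taking $c=a+\gamma$ gives move A with $\gamma^2$ in place of $ab$.

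*Exhausting the edges.* We maintain the following state. The missing monomials are the edges of a complete graph on $s$ vertices, together with the first $j$ of $ab,au,ou$, where $0\le j\le3$. Here $a,o$ lie in the complete graph and $b,u$ lie outside it. Initially $s=k-3$ and $j=1$, with $\gamma^2$ playing the role of $ab$.

Let $s\ge4$. Use move B if $j=2$ and move A otherwise, choosing any unspecified vertices inside the complete graph. This removes $ao$ and the $j$ extra monomials. Each of the other $s-2$ vertices is now joined to both or neither of $a,o$, with at most one exception. Move C handles those joined to both, two at a time. At most one vertex joined to both remains, and at most one joined to exactly one. This is a state with $s-2$ in place of $s$.

We reach $s\in\{2,3\}$. If four or more monomials are still missing, then either $s=3$ and $j\ge1$, or $s=2$ and $j=3$. One more move A leaves at most two. The process thus ends with at most three monomials missing, so it passes through every degree $e$ with $4e+1\le\binom{k+1}2$. ∎

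We next describe spaces of leading forms for which the second parts of the heads can be chosen freely. We put $H_{-1}=R_{-1}=0$.

**Definition 5.2.** Let $e\ge2k-1$. For $k=0$, the zero subspace of $H_e$ is *admissible*. For $k\ge1$, a $k$-dimensional space $W\subset H_e$ is *admissible* if
$$W=\{f\in H_e: f\text{ agrees at }z_1,\dots,z_e\text{ with some element of }W'\},$$
where $z_1,\dots,z_e\in\mathbb R^2$ are nonzero points on distinct lines through the origin, and $W'\subset H_{e-2}$ is admissible of dimension $k-1$.

Evaluation at the $z_l$ is bijective on $H_{e-1}$. On $H_e$ it is onto, with kernel spanned by the product $P$ of the equations of the $e$ lines. On $H_{e-2}$ it is injective, and its image is cut out by one relation $\sum_lb_lg(z_l)=0$ with all $b_l\ne0$. In particular the displayed formula always defines a space of dimension $k$, so admissible spaces exist whenever $e\ge2k-1$.

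We choose a basis $f_1',\dots,f_{k-1}'$ of $W'$, put $f'_k=0$, and choose a basis of $W$ with
$$(f_i+f_i')(z_l)=0\ \text{ for all }i,l,\qquad f_k=P. \tag{1}$$
Primes do not denote derivatives.

**Lemma 5.3.** *A basis of an admissible space satisfies no nontrivial relation $\sum\ell_if_i=0$ with $\ell_i\in H_1$. Admissibility is an open condition in the real Grassmannian.*

*Proof.* We use induction on $k$. Given such a relation, the form $\sum_{i<k}\ell_if_i'\in H_{e-1}$ vanishes at all $z_l$, so it is zero. Hence $\ell_i=0$ for $i<k$, and then $\ell_k=0$.

A space $\tilde W$ near $W$ contains a form near $P$. This form vanishes at real points $\tilde z_l$ near $z_l$, with relation $\tilde b$ near $b$. Every $f\in\tilde W$ agrees with an element of $H_{e-2}$ at the points $s_l\tilde z_l$ exactly when
$$\sum_l\tilde b_ls_l^2f(\tilde z_l)=0\quad\text{for all }f\in\tilde W .$$
This linear system in the $s_l^2$ has constant rank $k-1$, and at $W$ it has the solution $(1,\dots,1)$. So it has a solution nearby. The resulting subspace of $H_{e-2}$ is near $W'$, and is admissible by induction. ∎

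**Proposition 5.4.** *Let $f_1,\dots,f_k$ be a basis of an admissible space in $H_e$, and let $\phi_1,\dots,\phi_k\in H_{e-1}$ be arbitrary. Then $(f_i,\phi_i)_i$ is a limit of heads of tuples in $R_e$, each vanishing on a set of $\dim R_e-k$ real points that is independent in degree $e$.*

*Proof.* For $k=0$ take general points. For $k\ge1$ we use induction, and we may assume (1). We will surround a small copy of a configuration for $W'$ with $2e$ new points.

Put $G_i=f_i+f_i'$ and $\phi_k'=0$. We claim that there are $v_l\in\mathbb R^2$ and $\phi'_1,\dots,\phi'_{k-1}\in H_{e-3}$ with
$$(\phi_i+\phi_i'+\partial_{v_l}G_i)(z_l)=0\quad\text{for all }i,l. \tag{2}$$
It suffices to show that the linear parts of these equations are independent. Let $(c_{il})$ be a dependence among them.

For $i<k$, the vector $(c_{il})_l$ annihilates the values of $H_{e-3}$. Hence $c_{il}=b_l\ell_i(z_l)$ for some $\ell_i\in H_1$. Euler's formula and (1) give $\partial_{z_l}G_i(z_l)=-2f_i'(z_l)$. Varying $v_l$ along $z_l$ thus shows that $\sum_{i<k}\ell_if_i'$ vanishes at every $z_l$, so it is zero. By Lemma 5.3 all $\ell_i$ are zero. Then $c_{kl}\nabla P(z_l)=0$, and so $c_{kl}=0$. This proves the claim.

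By induction, $(f_i',\phi_i')_{i<k}$ is a limit of suitable heads. When these are changed slightly, the vanishing conditions (1) and (2) can be restored by slight changes of $f_i$ and $\phi_i$. We may therefore assume that they are the heads of polynomials $F_i'\in R_{e-2}$ vanishing on a set $X'$ of $\dim R_{e-2}-k+1$ points, independent in degree $e-2$. Put $F_k'=0$ and
$$X_\varepsilon=\varepsilon X'\cup\{\pm z_l+\varepsilon v_l:1\le l\le e\}.$$
For small $\varepsilon>0$ this set has $\dim R_e-k$ points.

For $h\in H_j$ with $j\in\{e-1,e\}$, choose $\bar h\in R_{e-2}$, linearly in $h$, agreeing with $h$ on $X'$. Then
$$h^\varepsilon:=h-\varepsilon^j\bar h(x/\varepsilon)=h+O(\varepsilon^{j-e+2})$$
vanishes on $\varepsilon X'$. By parity, evaluation of $H_e\oplus H_{e-1}$ at the points $\pm z_l$ is onto. So combinations of the $h^\varepsilon$ interpolate arbitrary values at the $2e$ new points, with uniformly bounded interpolation operators. In particular $X_\varepsilon$ is independent in degree $e$.

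The polynomial
$$f_i^\varepsilon+\varepsilon\phi_i^\varepsilon+\varepsilon^{e-2}F_i'(x/\varepsilon)=G_i+\varepsilon(\phi_i+\phi_i')+O(\varepsilon^2)$$
vanishes on $\varepsilon X'$. By parity, (1) and (2) also hold at $-z_l$, so its values at all the new points are $O(\varepsilon^2)$. A correction of size $O(\varepsilon^2)$ gives a polynomial $F_i$ vanishing on $X_\varepsilon$. Finally, $\varepsilon^{-e}F_i(\varepsilon x)$ vanishes on $\varepsilon^{-1}X_\varepsilon$ and has head $(f_i,\phi_i)+O(\varepsilon)$. ∎

To obtain (T), we need an admissible space in which $\theta$ is a sum of squares.

**Lemma 5.5.** *If $k\ge3$ and $D\ge2k-1$, then some admissible $k$-dimensional subspace of $H_D$ contains forms $g_1,g_2$ with $g_1^2+g_2^2=\theta$.*

*Proof.* Let $g_1+ig_2=\prod(t-\zeta)$, where $\zeta$ runs over the roots of $\theta$ in the upper half plane. Along the real line, its argument increases strictly from $-D\pi$ to $0$. So $g_2$ has consecutive real roots $a<b$ with $g_1(a)g_1(b)<0$.

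Say that $g\in H_e$ *descends* to $g'\in H_{e-2}$, at nodes $t_1<\dots<t_e$ with weights $w_l>0$, if $g'(t_l)=w_lg(t_l)$ for all $l$. This means that the two forms agree at the points $\sqrt{w_l}\,(t_l,1)$. Such a $g'$ exists exactly when
$$\sum_lw_l\beta_lg(t_l)=0,\qquad\beta_l=\prod_{j\ne l}(t_l-t_j)^{-1}.$$
The $\beta_l$ alternate in sign. It suffices to make the pair $(g_1,g_2)$ descend to $(0,0)$ in three steps, with common nodes and weights at each step. We can then apply Definition 5.2 three times, starting from any admissible space of dimension $k-3$ in $H_{D-6}$.

For the first step, take the nodes $a,b$ and $D-2$ further nodes $u_j$ with $g_2(u_j)\ne0$, exactly three of them in $(a,b)$. On these three, the numbers $\beta_lg_2(t_l)$ take both signs. So we can fix positive weights at the $u_j$ for which $g_2$ descends to some $g_2'$. The weights at $a,b$ do not affect $g_2'$.

The numbers $\beta_lg_1(t_l)$ at $a$ and $b$ have opposite signs. Hence for every large weight $w$ at $a$ there is a positive weight at $b$ for which $g_1$ descends to some $g_1'$. As $w\to\infty$, $g_1'/w$ tends to a nonzero multiple of $\prod_j(t-u_j)$. For large $w$, therefore, $g_1'$ has $D-2$ simple real roots, at which $g_2'$ has the signs of the $g_2(u_j)$.

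This sequence of signs changes at most $D-4$ times, because $g_2$ has constant sign on $(a,b)$. So some $g_2''$ of degree $D-4$, with all roots real and simple, has the same signs at these nodes. At the roots of $g_1'$, the pair $(g_1',g_2')$ descends to $(0,g_2'')$. At the roots of $g_2''$, that pair descends to $(0,0)$. ∎

**Theorem 5.6.** *If $k\ge5$, $D\ge2k-1$ and $\binom{k+1}2\ge4D+1$, then $\rho(2,d)\ge N-k$.*

*Proof.* Let $\mathcal V$ be the complex variety of $k$-tuples of heads satisfying (T). By Proposition 5.4 and Theorem 3.2, it suffices to find a real point of $\mathcal V$ that satisfies (S) and whose leading forms are a basis of an admissible space.

Suppose that $s$ heads $F_i=(f_i,\phi_i)$ satisfy (T). Since $\theta=(t^{2D+2}-1)/(t^2-1)$ has simple roots, the $f_i$ have no common zero in $\mathbb P^1$. Their span thus contains coprime forms $g,h$, and $gH_e+hH_e=H_{D+e}$ for $e\ge D-1$. It follows that the map
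$$F\mapsto\pi\Big(\sum F_i^2\Big)=\Big(\sum f_i^2,\ 2\sum f_i\phi_i\Big)$$
is a submersion at this tuple. In particular $\mathcal V$ is smooth. Moreover, for any further heads $F_{s+1},\dots,F_k$ and small $\delta\ne0$, there are heads $\tilde F_i$ tending to $F_i$ with
$$(\tilde F_1,\dots,\tilde F_s,\delta F_{s+1},\dots,\delta F_k)\in\mathcal V. \tag{3}$$
They can be taken real if the data are real.

We use (3) twice. First, take the tuple of Lemma 5.1. By (S), some quadratic form in its entries is mapped by $\pi$ to $\theta$. Diagonalizing this form over $\mathbb C$ and applying (3) gives a point of $\mathcal V$ satisfying (S).

Second, extend the forms $g_1,g_2$ of Lemma 5.5 to a basis of the admissible space, and take all $\phi_i=0$. By (3) and Lemma 5.3, a nonempty open subset of $\mathcal V(\mathbb R)$ has leading forms that are a basis of an admissible space. If $\mathcal V$ is irreducible, then by smoothness this subset is Zariski dense, and so contains a point satisfying (S).

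It remains to show that $\mathcal V$ is connected. Change coordinates so that the quadratic form $\sum y_i^2$ becomes $y_1y_2+y_3y_4+\sum_{i\ge5}y_i^2$. Where $f_1,f_3$ are coprime, (T) is a linear system of full rank in $F_2,F_4$. This part $\mathcal V_0$ of $\mathcal V$ is an affine bundle over an irreducible base, so it is connected.

We show that every orbit of the connected group $SO_k(\mathbb C)$ meets $\mathcal V_0$. Given a point of $\mathcal V$, choose an isotropic vector $v$ with $v\cdot f\not\equiv0$ that is not proportional to any value $f(t)$, $t\in\mathbb P^1$. At each zero $t$ of $v\cdot f$, the vector $f(t)$ is nonzero in $v^\perp/v$. Since $k\ge5$, the isotropic cone of this space is irreducible and spans it. So for a general isotropic $w\in v^\perp$, the forms $v\cdot f$ and $w\cdot f$ are coprime. By Witt's theorem and $k\ge5$, an element of $SO_k(\mathbb C)$ turns them into $f_1$ and $f_3$. ∎

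## 6. Ranks at Which $M_{d+1}$ Is Almost Never Optimal

We now show that the spanning condition (S) is necessary. The objective is fixed, but moving the points by affine maps has the same effect as moving the objective.

**Theorem 6.1.** *Suppose that $M_{d+1}$ is optimal on a nonempty open set $\Omega\subset(\mathbb R^n)^r$. Then*
$$r<N\qquad\text{and}\qquad\binom{N-r+1}2\ge U .$$
*If every configuration in $\Omega$ is recovered, then also $r(n+1)\le\dim R_{2d}$. In that case $p$ has symmetric rank and Gramian rank $r$ for almost all configurations in $\Omega$ and weights.*

*Proof.* Removing a proper algebraic subset, we assume that evaluation on $R_d$ and on $R_D$ has maximal rank throughout $\Omega$. Fix $X\in\Omega$. Let $K\subset R_D$ be the space of polynomials vanishing on $X$, and put $K_0=K\cap R_d$. Then $K_0=0$ or $R_D=K+R_d$. Choose complements $K=K_0\oplus K_1$ and $R_D=K\oplus C$.

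Let $\mu$ be a functional that kills $R_{2d}+KK$. Let $\Gamma(q)$ be the standard Gaussian mean of the degree $2D$ part of $q$. The bilinear forms on $R_D$ defined by $L$, $\mu$ and $\Gamma$ all have $K_0$ in their kernels. Rescale $K_1$ by $1/t$. As $t\to0$, the form defined by $L+t\mu+ct^2\Gamma$ on $K_1\oplus C$ then tends to
$$\begin{pmatrix}c\,\Gamma|_{K_1}&\mu\\ \mu^T&L|_C\end{pmatrix}.$$
Both diagonal blocks are positive definite, so the matrix is positive definite for large $c$. Hence $L+t\mu+ct^2\Gamma$ is feasible for small $t$ of either sign, and optimality forces $\mu(\theta)=0$. We conclude that $\theta\in R_{2d}+KK$.

Apply this to $AX$, for affine maps $A$ near the identity. We obtain $\theta\circ A\in R_{2d}+KK$ for these $A$, and by polynomiality for all $A$. Both $H_{2D}$ and $H_{2D-1}$ are irreducible under $GL_n$. Linear maps $A$ therefore give all of $H_{2D}$. Composing with translations gives the orbit of $\partial_1\theta\ne0$, which spans $H_{2D-1}$. Thus
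$$R_{2D}=R_{2d}+KK. \tag{4}$$
In particular $K\ne0$, so $\dim K=N-r$, and the first two inequalities follow.

By (4), the ideal generated by $K$ has finite codimension, so $K$ has finitely many common zeros. If $\Omega$ is recovered, then $p$ determines $M_{d+1}$, hence its kernel $K$, hence $X\in\Omega$ up to finitely many choices. Each choice determines the weights. So the map $(X,\lambda)\mapsto p$ has finite fibers, and its image has dimension $r(n+1)$. This gives the remaining claims, since the polynomials of symmetric rank below $r$ lie in a variety of dimension at most $(r-1)(n+1)$. ∎

For $(n,d,r)=(2,3,10)$ the required inequality reads $15\ge17$, which is false. Since the set where $M_{d+1}$ is optimal is semialgebraic, this confirms the generic failure predicted in [1].

**Corollary 6.2.** *The three statements of Section 1.1 hold.*

*Proof.* Let $n=2$ and $d\ge30$. The least $k$ with $\binom{k+1}2\ge4d+5$ is $\lceil(\sqrt{32d+41}-1)/2\rceil\ge16$. Theorem 6.1 gives $\rho(2,d)\le N-k$. If $k=16$, then $D\ge31=2k-1$. If $k\ge17$, minimality gives $D\ge k(k-1)/8\ge2k$. So Theorem 5.6 gives equality.

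The second statement follows from $\rho<N$, Theorem 4.4(1), Theorem 4.5 and the prime number theorem.

For the third, Theorem 4.4(2) gives the right inequality. Since $U\sim n^{2D}/(2D)!$ and $N\sim n^D/D!$, Theorem 6.1 gives
$$1-\frac{\rho(n,d)}N\ge\sqrt{2\Big/\binom{2D}D}-o(1)\ge2^{-d}-o(1).\qquad∎$$

**Example 6.3.** For $n=2$ and $d=100$, the matrices $M_d$ and $M_{d+1}$ have sizes 5151 and 5253. The program recovers an open set of configurations of 5225 points, and almost no configuration of 5226 points.

## 7. Uncertain Cases

For $(n,d,r)=(2,3,9)$, examples of both success and failure appear in [1]. Both outcomes occur on open sets at every rank from the catalecticant size up to $\rho(n,d)$.

**Proposition 7.1.** *If $r\ge\dim R_d$, then $M_{d+1}$ fails to be optimal on a nonempty open subset of $(\mathbb R^n)^r$.*

*Proof.* We keep the notation of Section 6 and take $X$ with $K_0=0$. Choose a functional $\mu$, depending only on the degree $2d+1$ part, with $\mu(\partial_1\theta)<0$. For large $c$, the form of $\mu+c\Gamma$ is positive definite on $K$. So $L+t(\mu+c\Gamma)$ is positive definite on $R_D$ for small $t>0$.

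Translate both $X$ and this functional by $(s,0,\dots,0)$. The resulting feasible point differs in trace from the translated $M_{d+1}$ by $t\big(c\Gamma(\theta)+s\mu(\partial_1\theta)\big)$, which is negative for large $s$. By positive definiteness, the same perturbation is feasible at all nearby configurations. ∎

### 7.1. Future Work

Our open sets come from degenerations, and we have no estimate of their size or of the conditioning of $(\mathcal P)$ on them. The formula for $\rho(2,d)$ is stated only for $d\ge30$, because Proposition 5.4 needs $D\ge2k-1$. We also do not know whether $\rho(n,2)$ is asymptotic to the generic rank. For fixed $n\ge3$, Theorem 6.1 shows that $N-\rho(n,d)$ is at least of order $d^{(n-1)/2}$, and a matching construction is missing.

## 8. Conclusion

The size of the catalecticant does not limit the trace relaxation. Success on an open set requires that products of the polynomials vanishing on the points account for all unknown moments. In two variables with $d\ge30$, this count gives the exact threshold. In many variables the program recovers open sets of decompositions of length of order $n^{d+1}$, and the same count predicts the exponential rate at which they approach the size of $M_{d+1}$.

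## References

[1] E. Skau, A. Szanto. Gramian tensor decomposition via semidefinite programming. arXiv:1708.02659.

[2] J. Alexander, A. Hirschowitz. Polynomial interpolation in several variables. J. Algebraic Geom. 4 (1995).

[3] R. Curto, L. Fialkow. Solution of the truncated complex moment problem for flat data. Mem. Amer. Math. Soc. 119 (1996).

[4] J. Brachat, P. Comon, B. Mourrain, E. Tsigaridas. Symmetric tensor decomposition. Linear Algebra Appl. 433 (2010).

[5] K. Usevich, P. Comon. Quasi-Hankel low-rank matrix completion: a convex relaxation. arXiv:1505.07766.

[6] G. Tang, P. Shah. Guaranteed tensor decomposition: a moment approach. ICML 2015.

[7] N. Johnston, B. Lovitz, A. Vijayaraghavan. Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. FOCS 2023.

[8] S. Kang, H. Yang. Simplicial regularizability of the pseudo-moment cone and Carathéodory-type atomic decomposition of moment matrices. arXiv:2605.06854.

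[9] B. Shi, J. Lindberg, J. Kileel. Efficient tensor decomposition via moment matrix extension. arXiv:2506.22564.

[10] A. V. Jha, D. Mazzali, J. Xu. Tensor decomposition beyond the spectral threshold. arXiv:2612.07768.

[11] A. S. Wein. Average-case complexity of tensor decomposition for low-degree polynomials. STOC 2023.

[12] R. Hartshorne. Connectedness of the Hilbert scheme. Publ. Math. IHÉS 29 (1966).

[13] P. di Dio, M. Kummer. The multidimensional truncated moment problem: Carathéodory numbers from Hilbert functions. Math. Ann. 380 (2021).

[14] A. Hirschowitz. Sur la postulation générique des courbes rationnelles. Acta Math. 146 (1981).

[15] C. Scheiderer. Extreme points of Gram spectrahedra of binary forms. arXiv:1802.05513.
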